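# Where Best Responses Can Terminate in the Networked Common Goods Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tan's *networked common goods game* (NCGG), agents divide unit budgets among shared goods, and discretized best responses quickly reach an approximate Nash equilibrium. We determine how far this can be pushed toward exact equilibrium. We assume rational ground levels and increasing, strictly concave, differentiable utilities. Call a profile *terminating* if some finite sequence of exact best responses, in an order of our choice, leads from it to an equilibrium.

- In any rational affine family of profiles indexed by a cube, the terminating profiles form a recursively enumerable union of rational polytopes. Conversely, every such union occurs, even when each agent has only two goods and the equilibrium is unique.
- There is a single game of this kind in which termination is undecidable. The input is the initial rational allocation of one agent. When termination is possible, the number of best responses it requires has no computable bound, even under the best order of play.
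- From a rational profile, the least number of best responses that brings all goods within $\epsilon$ of their equilibrium levels is either bounded or $\Theta(\log(1/\epsilon))$. No algorithm can tell which.

## 1 Introduction

A group of volunteers staffs a number of projects. Each volunteer belongs to two projects and divides her week between them. From time to time she looks at what the others are doing and shifts hours toward whichever of her projects is worse off. Every such adjustment evens out the total effort, and the balanced outcome that the group approaches is easy to compute.

Will the adjustments ever end? Two volunteers who share one project may answer each other forever, each correction half the size of the last. A third volunteer who acts at the right moment may end the exchange. Suppose a coordinator decides who adjusts next. Can the coordinator recognize the situations in which the process can be finished? If it can be finished, how long must that take? We show that the answers are as bad as they could possibly be.

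**The Model.** An NCGG instance [1] is a bipartite graph between $n$ goods and $m$ agents. Good $i$ has a rational *ground level* $\alpha_i\ge0$. In a *profile* $x$, each agent $j$ divides one unit of resource among her adjacent goods, giving $x_{ij}\ge 0$ to good $i$. The *level* of good $i$ is $\omega_i=\alpha_i+\sum_jx_{ij}$. Agent $j$ receives the sum of $\mathcal U_j(\omega_i)$ over her goods, where $\mathcal U_j$ is increasing, strictly concave and differentiable.

The unique best response is *water-filling*: the agent contributes only to goods whose resulting level is lowest among hers [1, Theorem 1]. It does not depend on $\mathcal U_j$, so our results hold for every choice of utilities. Equilibria exist and all have the same levels $\omega^*$ [1]. An equilibrium is *strongly unique* if no other profile is an equilibrium.

A profile is *terminating* if some finite sequence of best responses, made by one agent at a time, leads from it to an equilibrium.

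**Our Results.** Tan proves that a discretized best response dynamics reaches an $\epsilon$-approximate equilibrium in $O(Kmn)$ steps, where the discretization parameter $K$ grows as $\epsilon$ shrinks. We ask what remains of this guarantee for exact responses and exact equilibrium. Call a set *polyhedrally enumerable* if it is the union of a recursively enumerable family of rational polytopes. Polytopes are closed and may have any dimension.

- The sets of terminating profiles in rational affine families over $[0,1]^r$ are exactly the polyhedrally enumerable subsets of $[0,1]^r$ (Theorem 1). Games with two goods per agent and a strongly unique equilibrium already realize all of them. Two is the smallest possible number, since an agent with one good has no choice to make.
- Termination is undecidable in one fixed game, and the shortest terminating sequence has no computable length bound (Theorem 2).
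- From a rational profile, the best order of play needs either $O(1)$ or $\Theta(\log(1/\epsilon))$ responses to come within $\epsilon$ of $\omega^*$. The two cases cannot be told apart by an algorithm (Theorem 3).

The main difficulty is that the order of play is not under the control of the construction. We must build a game in which *every* order that reaches equilibrium carries out a prescribed computation. Section 2 gives a gadget that prevents termination unless a chosen event occurs. Section 3 uses it to force the agents to act in phases. Section 4 performs integer arithmetic in these phases, and Section 5 derives the theorems. The construction relies on exact arithmetic and on ties between equilibrium levels.

**Related Work.** The equilibria of NCGG reappear in donor coordination. There Brandt et al. [2] prove asymptotic convergence of best response spending dynamics, and the equilibria can be computed by linear programming [2, 3]. These results do not address finite termination.

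Finite termination has been studied for averaging without budgets. Shi et al. [4] show that the initial vectors from which consensus can be reached in finite time form a countable union of linear subspaces. On a line of initial vectors this set is therefore countable or the whole line, which Theorem 1 shows to be far from true with budgets. Coviello Gonzalez and Chrobak [5] decide in polynomial time whether dyadic values can be equalized when any two may be averaged. They leave open the decidability of reaching a general target. Our construction needs budgets and does not settle their question. Asymptotic consensus for a finite set of stochastic matrices is decidable [6].

The closest undecidability result we know of for game dynamics is due to Andrade, Frongillo and Piliouras [7]. They embed a Turing complete flow into the replicator dynamics of a matrix game. Our dynamics is much tamer: every step decreases a convex quadratic function, and the target is a unique equilibrium known in advance.

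We borrow several ideas. Hilbert's tenth problem was encoded in matrix products by Bell et al. [8]. Recovering multiplication from addition and scaling by an unknown power is in the spirit of Pheidas [9]. Our latch is a variant of the observation that pairwise averaging may never equalize three values [5]. The upper bound in Theorem 3 is a known type of estimate from decomposable submodular minimization [10, 11], which we include for completeness.

## 2 Games with Two Goods per Agent

We draw an agent with two goods as an edge. A *network* is a finite acyclic directed multigraph in which each vertex, or good, has a rational *height* $h(v)$. A *flow* assigns a real number $f_e\ge0$ to each edge, with no conservation requirement. The *level* of $v$ is
$$\omega(v)=h(v)+\mathrm{in}(v)-\mathrm{out}(v),$$
where $\mathrm{in}(v)$ and $\mathrm{out}(v)$ are its total inflow and outflow. A superscript $e$ means that a quantity is computed with $f_e$ replaced by $0$. A *move* on $e=(u,v)$ is the update
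$$f_e\leftarrow\tfrac12\,[\omega^e(u)-\omega^e(v)]_+ ,\tag{1}$$
where $[y]_+=\max\{y,0\}$. A move minimizes $\|\omega\|_2$ over $f_e\ge0$, so it never increases this norm.

A network is *uphill* if $h(u)\le h(v)$ for every edge $(u,v)$. It *can be emptied* from an initial flow if finitely many moves lead to the zero flow.

**Lemma 1.** *Fix an uphill network and a bounded set of initial flows. There are an integer $B$ and an NCGG instance, with one agent for each edge, such that the following holds. Identify a flow with the profile in which agent $e=(u,v)$ gives $f_e/B$ to $v$ and the rest to $u$. Then the zero flow is the only equilibrium, and each of the initial flows is terminating if and only if the network can be emptied from it.*

**Proof:** Moves do not increase $\|\omega\|_2$, so $\ell=\omega-h$ is bounded over all reachable flows. In an acyclic graph, path decomposition gives $f_e\le\sum_v|\ell(v)|$. Hence some positive integer $B$ bounds all reachable flows.

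Give good $v$ the ground level $\alpha+h(v)/B-\mathrm{outdeg}(v)$, where the integer $\alpha$ makes these numbers nonnegative. Its level in the game is then $\alpha+\omega(v)/B$. Water-filling is the update (1) truncated at $B$, and the truncation never takes effect.

In any equilibrium, $f_e>0$ implies $\omega(v)\le\omega(u)$ for $e=(u,v)$. Since the network is uphill, it also implies $\ell(v)\le\ell(u)$. Therefore
$$\sum_v\ell(v)^2=\sum_{e=(u,v)}f_e\,(\ell(v)-\ell(u))\le0.$$
So $\ell=0$, and $f=0$ by acyclicity. The zero flow is an equilibrium because the network is uphill. ∎

A *latch* is a path $w_2\to w_1\to w_0$ in which $w_1$ and $w_2$ have no other edges. Let $d_i$ be the flow leaving $w_i$, and let $y$ be the net inflow of $w_0$ along edges outside the latch. The two moves of the latch are
$$d_1\leftarrow\tfrac12[h(w_1)-h(w_0)+d_2-y]_+,\qquad d_2\leftarrow\tfrac12[h(w_2)-h(w_1)+d_1]_+ .\tag{2}$$

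A *sensor* at a good $g$ consists of a latch on three new goods, with initial flows $1$, and an initially empty edge $g\to w_0$ called the *probe*.

**Lemma 2.** *Consider a sensor at $g$. Allow heights to change between moves, subject to $h(w_0)\le h(w_1)\le h(w_2)$.*

*(a) If the latch is ever emptied, then $\omega(g)>h(w_0)$ at some earlier moment.*

*(b) If the probe is empty and $h(w_0)=h(w_1)=h(w_2)<\omega(g)$, then moves on the sensor can empty the latch.*

**Proof:** While the probe is empty, (2) keeps both $d_1$ and $d_2$ positive. The probe can first receive flow only when $\omega(g)>h(w_0)$. This proves (a).

For (b), put $\eta=\omega(g)-h(w_0)$. Alternate the moves (2) until $d_1,d_2\le\eta/3$. A move on the probe now gives it flow $(\eta-d_1)/2\ge d_2$. Two more moves set $d_1=0$ and then $d_2=0$. ∎

## 3 Forcing the Order of Play

### 3.1 A Clock

A *driven network* is an uphill network with an initial flow and a list of *ticks* $(g_1,c_1),\dots,(g_J,c_J)$. Tick $i$ lowers the height of good $g_i$ by $c_i$. The uphill heights $h$ are the *final* heights. Thus the current height of $v$ is $h(v)$ plus the sizes of its remaining ticks.

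A run interleaves moves with the ticks, which must occur in the listed order. The driven network *can be emptied* if some run performs all ticks and ends with the zero flow. The next lemma shows that the ticks can be delegated to agents.

**Lemma 3.** *Fix a driven network except for its tick sizes, and fix rationals $b_1,\dots,b_J\ge8$. There is an uphill network with distinguished edges $k_1,\dots,k_J$ and fixed initial flows on all other edges that has the following property. For all $c_i\in[b_i,b_i+1]$, it can be emptied with initial flow $c_i$ on each $k_i$ if and only if the driven network with tick sizes $c_i$ can be emptied.*

**Proof:** Keep the old goods at their final heights. Add goods $s_1,\dots,s_J$ and edges $k_i=(s_i,g_i)$. For $i\ge2$, add an empty *link* $s_{i-1}\to s_i$ and a sensor at $s_i$ whose three goods have height $h(s_i)$.

Choose $R$ to exceed $|h(v)|$ for every old good. Choose it also to exceed $\|\omega^0\|_2+\sum_ic_i$ for all permitted sizes, where $\omega^0$ lists the initial levels of the old goods. Set
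$$h(s_i)=h(s_{i-1})+b_i-1,$$
with $h(s_1)$ so low that $h(s_i)\le-R-b_i-3$ for all $i$. The resulting network is acyclic and uphill.

Say that $i$ has *fired* once $k_i$ has moved. Write $f_i$, $D_i$ and $\pi_i$ for the flows on $k_i$, on the link into $s_i$ and on the probe at $s_i$. Flows on missing edges are read as $0$. We show by induction on the moves that:

1. A move on $k_i$ empties it.
2. All $D_i$ and $\pi_i$ are at most $2$.
3. Until $i$ fires, $D_{i+1}=\pi_i=0$.
4. A move on the link into $s_i$ gives $D_i>0$ only if $i-1$ has fired and $i$ has not.

Moves on old edges do not increase the norm of the old levels, and firing $i$ increases it by at most $c_i$. So the old levels are at least $-R$, and
$$\omega^{k_i}(s_i)\le h(s_i)+2\le-R-c_i\le\omega^{k_i}(g_i).$$
This gives 1. A move on the probe at $s_i$ gives at most $\frac12[D_i-f_i]_+$, in agreement with 2 and 3. A move on the link into $s_i$ gives
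$$\tfrac12\,[\,1-b_i+f_i-f_{i-1}+D_{i-1}-\pi_{i-1}+D_{i+1}+\pi_i\,]_+ .$$
If $i$ has fired or $i-1$ has not, the expression in brackets is at most $2-8+6=0$. Otherwise $D_{i+1}=\pi_i=0$, and the expression is at most $4$. This completes the induction.

Suppose the new network is emptied. Then every $i$ fires. For $i\ge2$, Lemma 2(a) gives a moment with $\omega(s_i)>h(s_i)$, and hence with $D_i>0$. By 4, $i-1$ fires before $i$. Firing $i$ affects the old goods exactly as tick $i$ does, so we obtain a run that empties the driven network.

Conversely, take such a run and replace tick $1$ by a move on $k_1$. Replace tick $i\ge2$ by the following moves. Move on the link into $s_i$, which gives $D_i\ge\frac12$, and then on $k_i$. Now $\omega(s_i)>h(s_i)$, so Lemma 2(b) empties the latch at $s_i$. A move on the link and then a move on the probe empty these two edges as well. ∎

### 3.2 Phased Networks

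A *phased network* is an acyclic directed multigraph whose edges are partitioned into *phases* $O_1,\dots,O_T$, subject to two conditions.

- The edges of $O_\tau$ share a tail $u_\tau$ and a rational *offset* $\theta_\tau$.
- For each $\tau$ there is an integer *ranking* $\rho_\tau$ of the goods with $\rho_\tau(u)=\rho_\tau(v)$ for $(u,v)\in O_\tau$, and $\rho_\tau(u)<\rho_\tau(v)$ for all other edges $(u,v)$.

There are $r$ *input goods*, and some other goods have a positive rational *demand*. On input $t\in[0,1]^r$, the *content* $\ell(v)$ is $\mathrm{in}(v)-\mathrm{out}(v)$, plus $t_j$ if $v$ is the $j$th input good.

A run starts from the zero flow and passes through the phases in order. Phase $\tau$ consists of any finite number of steps. A step either *resets* an edge of an earlier phase to $0$, or makes a move
$$f_e\leftarrow\tfrac12[\theta_\tau+\ell^e(u)-\ell^e(v)]_+\qquad\text{on some } e=(u,v)\in O_\tau.\tag{3}$$
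The run is *accepting* if, at its end, every good with a demand has inflow at least that demand.

**Lemma 4.** *For every phased network there is an uphill network, with a rational initial flow and $r$ distinguished edges, that has the following property for all $t\in[0,1]^r$. After $t_j$ is added to the flow on the $j$th distinguished edge for each $j$, the network can be emptied if and only if the phased network has an accepting run on $t$.*

**Proof:** By Lemma 3 it suffices to build a driven network whose tick sizes are rational and at least $8$, with $t_1,\dots,t_r$ added to $r$ of them.

No edge of $O_\tau$ enters $u_\tau$ or leaves a head of $O_\tau$. So (3) gives at most $|\theta_\tau|+1$ plus the total flow on earlier phases. By induction on $\tau$, some integer $\Lambda\ge4$ bounds all demands and the total flow at every moment of every run, on every input. Put $M=10\Lambda$.

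*Sweeps.* Let $\rho_0$ number the goods in topological order, and define height functions
$$H_0=M\rho_0,\qquad H_\tau=(M+|\theta_\tau|)\rho_\tau+\theta_\tau\mathbf 1_{u_\tau}.$$
The *drop* of an edge is the height of its tail minus that of its head. Under $H_\tau$ the drop is $\theta_\tau$ on $O_\tau$ and at most $-M$ elsewhere. Under $H_0$ it is at most $-M$ everywhere.

Take the sequence
$$H_0,\ H_1,\ H_0,\ H_2,\ \dots,\ H_T,\ H_0,\ H_0$$
and subtract $jL$ from its $j$th term, where $L=M+2\max_{0\le\tau\le T}\|H_\tau\|_\infty$. A *sweep* passes from one term to the next by lowering the goods one at a time, in topological order. Each of these ticks has size at least $M$. An edge whose tail has been lowered and whose head has not has drop at most $-M$.

An edge of $O_\tau$ therefore has drop $\theta_\tau$ from the tick of its head in the sweep to $H_\tau$ until the tick of $u_\tau$ in the next sweep. Call it *open* during this interval. At all other times it is *closed*, with drop at most $-M$. The edges of $O_\tau$ close simultaneously, before any edge of $O_{\tau+1}$ opens. All edges have closed for good before the last sweep.

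Now add $t_j$ to the last tick of the $j$th input good. This raises that good by $t_j$ at all earlier times, matching the definition of its content.

*Gauges.* Each good $v$ with a demand receives a *gauge* that checks it. In describing a gauge we measure all quantities in units of $\Lambda$, and we measure heights relative to the final height of $v$. Let $\delta\in(0,1]$ be the demand, and put $\beta=(5-\delta)/2$.

The gauge has a new latch with initial flows $1$, an initially empty edge $w_0\to v$ called the *feed*, and a separate sensor at $v$. Four ticks take the latch through the following stages.

| Stage | $h(w_0)$ | $h(w_1)$ | $h(w_2)$ |
|---|---|---|---|
| 0 | $2$ | $4$ | $6$ |
| 1 | $-40$ | $4$ | $6$ |
| 2 | $-40$ | $-40-\beta$ | $6$ |
| 3 | $-40-\beta$ | $-40-\beta$ | $6$ |
| 4 | $-40-\beta$ | $-40-\beta$ | $-40-\beta$ |

The three goods of the sensor start at a common height at least $10$ above every height that $v$ ever has. Once stage 4 has begun, three more ticks lower them to height $1$, starting with the head of the probe and working backward along the sensor's latch. This order respects the hypothesis of Lemma 2.

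The ticks of the gauges follow the last sweep, one gauge after another, in reverse topological order of their goods. All ticks have size at least $2\Lambda\ge8$, and the final heights are uphill.

*Claim.* The following hold in every run of the driven network.

(a) A move on a closed edge empties it. The moves on original edges form a run of the phased network, with phase $\tau$ ending when $O_\tau$ closes, followed only by resets.

(b) In each gauge the feed carries at most $5$. A move on it gives positive flow only in stage 0, with $v$ at its final height. The pair $(d_1,d_2)$ is bounded by $(6,4)$ in stage 0, by $(34,18)$ in stage 1, and by $(34,42)$ afterward.

(c) Each probe is empty until its head is lowered, and never carries more than $3$.

We prove these together by induction on the moves. By (a), original edges contribute between $-1$ and $1$ to the level of $v$. The bounds on $(d_1,d_2)$ are preserved by (2), since $y\ge-5$.

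In stage 0, a move on the feed gives at most $\frac12(2+6+1)$. It gives $0$ if $v$ is not yet at its final height, since $v$ is then at least $10$ higher. In later stages it gives at most $\frac12[-40+34+1+3]_+=0$. The level of $v$ exceeds its height by at most $6$, which gives (c).

For a closed edge, the level difference in (1) is at most
$$-M+1+\Lambda+5\Lambda+3\Lambda\le0$$
in the original units. The positive terms account for an input, the original edges, a feed and a probe. While any edge is open, all feeds and probes are empty, so a move on an open edge is exactly (3). This proves the claim.

*An emptying run gives an accepting run.* Fix a gauge, and let $\varphi$ be the inflow of $v$ at the end of phase $T$. By Lemma 2(a), the level of $v$ exceeds the height of the head of its probe at some moment. That head must already have been lowered, so at this moment the latch is in stage 4 and $\omega(v)>1$. Hence the feed is nonempty.

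By (b), the feed last moved in stage 0, after phase $T$ had ended. In stage 0 we have $d_1\ge1$ by (2). So the feed carries a constant flow
$$F\ge\tfrac12(2+1-\varphi)$$
throughout stages 1 to 3.

Outside stage 2, the moves (2) keep $d_1$ and $d_2$ positive if both are positive, because $y\le0$ and $h(w_0)\le h(w_1)\le h(w_2)$. Moreover $d_2\ge1$ throughout stages 0 to 3. The latch can therefore be emptied only if some move in stage 2 sets $d_1=0$. This requires $1+F\le\beta$, which implies $\varphi\ge\delta$. So the run given by (a) is accepting.

*An accepting run gives an emptying run.* Perform the steps of phase $\tau$ just after the sweep to $H_\tau$. After the last sweep, treat the original goods in reverse topological order. When $v$ is treated, its original outgoing edges are already empty. If it has no demand, empty its incoming edges.

Otherwise its inflow is some $\varphi\ge\delta$. Move on the feed in stage 0, which gives it flow $(3-\varphi)/2$. One move in stage 2 sets $d_1=0$, and one move in stage 4 sets $d_2=0$. Now $\omega(v)=(3+\varphi)/2>1$, so after the three remaining ticks Lemma 2(b) empties the latch of the sensor. Finally, moves on the feed, on the other incoming edges of $v$ and on the probe empty them, in this order. ∎

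## 4 Arithmetic by Best Responses

Let $C$ be the set of nonnegative integers whose base-$4$ digits are all $0$ or $1$. A *program* with inputs $t_1,\dots,t_r\in[0,1]$ is a finite list of instructions of the forms
$$x:=1,\qquad x:=y/2,\qquad x:=y-z,\qquad \textbf{assert } x\ge0,\qquad (y,z):=\textbf{guess}(x).$$
The last instruction chooses an integer $k\ge1$ and some $\nu\in C$ with $\nu<4^k$, and returns
$$y=4^{-k}x,\qquad z=4^{-k}\nu x.$$
We require its argument $x$ to be positive whenever all earlier assertions hold. The program *accepts* $t$ if some choices satisfy all assertions. The first three instructions provide all affine combinations with dyadic coefficients.

### 4.1 From Programs to Phased Networks

**Lemma 5.** *For every program there is a phased network that has an accepting run on exactly the inputs that the program accepts.*

**Proof:** A *register* is a good $u$ together with a constant $\kappa(u)$ known at construction time. Its *value* is $\ell(u)-\kappa(u)$. It *stores* a program variable $x$ if its value is $\gamma x$, where the *factor* $\gamma$ is a known power of two. Input goods are registers with $\kappa=0$. A new good with $\kappa=-1$ stores $1$.

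We append gadgets one after another. Each edge forms a new phase, in the order listed, unless stated otherwise. Call an edge *live* in a run if it is nonempty at the end. A live edge is never reset, so it keeps the flow given by its last move.

We maintain the following invariant for every accepting run. After each gadget, the registers still in use have values in $[-1,1]$, and all edges built so far at these registers are live. In particular, later resets cannot disturb them. For each gadget we also give steps that realize its intended effect.

*Copying and asserting.* Let $u$ have value $x$. Add an edge from $u$ to a new good $v$, with offset $8-\kappa(u)$, and give $v$ demand $1/8$. A move gives flow $4+x/2$, and the demand forces the edge to be live. Decrease $\kappa(u)$ by $4$ and set $\kappa(v)=4$. Both registers now have value $x/2$. This implements copying and halving. With demand $4$ in place of $1/8$, it implements the assertion $x\ge0$.

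*Subtracting.* Let $u$ and $u'$ be distinct fresh copies with no outgoing edges, and let their values be $x$ and $y$. They will not be used again. Add new goods $g,v,w$ and the following edges. Give both $v$ and $w$ demand $1/8$.

| Edge | Offset | Intended flow |
|---|---|---|
| $e_1=(u',v)$ | $8-\kappa(u')$ | $4+y/2$ |
| $e_2=(g,v)$ | $12$ | $4-y/4$ |
| $e_3=(u,g)$ | $4-\kappa(u)$ | $4+x/2-y/8$ |
| $e_4=(g,w)$ | $-3$ | $1/2+x/4-y/16$ |

The intended run moves once on each edge and resets $e_2$ just before moving on $e_4$. It meets both demands, since the last flow is at least $3/16$.

In any accepting run $e_4$ is live, so $\ell^{e_4}(g)>3$ at its last move. Thus $e_3$ is nonempty at that time. Its flow is $(4+x+F)/2$, where $F$ was the flow on $e_2$ at the last move of $e_3$. If $F=0$, or if $e_2$ still carried $F$ at the last move of $e_4$, we would have $\ell^{e_4}(g)\le5/2$. So $e_2$ was nonempty when $e_3$ last moved, and was reset before $e_4$ last moved.

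The demand of $v$ now forces $e_1$ to be live. It follows that the last move on each of the four edges gave the intended flow. With $\kappa(w)=1/2$, the good $w$ is a register of value $x/4-y/16$.

To subtract two program variables, first copy them repeatedly until the fresh copies have factors $\gamma$ and $4\gamma$ for some $\gamma$. Then $w$ stores their difference with factor $\gamma/4$.

*Guessing.* Let $u$ be a fresh copy with value $x>0$, not to be used again. Add new goods $v_1,v_2$, one edge $u\to v_1$ and two parallel edges $u\to v_2$. These three edges form a single phase with offset $-\kappa(u)$.

Next, for $i=1,2$, add an edge from $v_i$ to a new good $v_i'$ with offset $8$. Give $v_i'$ demand $1/8$ and set $\kappa(v_i')=4$. In an accepting run, $v_1'$ and $v_2'$ are registers with values $Y/2$ and $Z/2$. Here $Y$ and $Z$ are the inflows of $v_1$ and $v_2$ at the last moves of their respective outgoing edges. Using the earlier gadgets and another copy of $x$, compute $3Y-x$ and assert that it is nonnegative.

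Consider the three-edge phase. Let $A$ be the flow into $v_1$ and $F$ the total flow into $v_2$. The moves are
$$A\leftarrow\frac{x-F}2,\qquad F\leftarrow\max\Big\{F',\frac{x-A}2\Big\},$$
where $F'$ is the flow on the parallel edge that does not move. Both $A$ and $F$ stay in $[0,x/2]$, so the new registers satisfy the invariant.

If the first move is on a parallel edge, then $A<x/3<F$ holds from then on, and the assertion fails. It also fails if no move is made, or if $u\to v_1$ is reset before it is read.

So the first move is on $u\to v_1$. Repeating a move of the same kind changes nothing, so we may assume that the two kinds alternate. By induction, the $i$th moves of the two kinds give
$$A=\frac x3\,(1+2\cdot4^{-i}),\qquad F=\frac x3\,(1-4^{-i}).$$
The $i$th move of the second kind thus adds exactly $4^{-i}x$ to one of the parallel edges.

Let $k\ge1$ be the number of moves of the first kind. There are at most $k$ moves of the second kind. Whichever parallel edges are later reset, we obtain
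$$3Y-x=2\cdot4^{-k}x,\qquad Z=x\sum_{i=1}^k\xi_i4^{-i}\quad\text{with all }\xi_i\in\{0,1\}.$$
Hence $\big((3Y-x)/2,\ Z\big)$ is a legal output of $\textbf{guess}(x)$. The formulas are homogeneous in $x$, so the factor of the register causes no difficulty.

Conversely, every legal output occurs. Make $k$ moves of each kind, send the wanted increments along one parallel edge and the others along the second, and then reset the second.

*Rankings.* Number the goods by $\rho_0$ in order of creation. This is a topological order. If the heads of a phase have no incoming edges from other phases, lower their ranks to that of the common tail. This handles every phase except $e_1$ and $e_2$ in a subtraction. For $e_1$, raise the rank of $u'$ to that of $v$, which is valid because $u'$ has no other outgoing edge. For $e_2$, lower the rank of $v$ to that of $g$, which is valid because $u'$ precedes $g$. ∎

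### 4.2 From Polytopes to Programs

We use the theorem of Davis, Putnam, Robinson and Matiyasevich [12]: *for every recursively enumerable $W\subseteq\mathbb Z^p$ there is an integer polynomial $Q$ such that $w\in W$ if and only if $Q(w,y)=0$ for some integer vector $y$.*

**Lemma 6.** *Every polyhedrally enumerable $S\subseteq[0,1]^r$ is the set of inputs accepted by some program.*

**Proof:** Triangulate the polytopes as they are enumerated. A rational simplex of any dimension in $\mathbb R^r$ can be written as $\{t:At\le b\}$, with integer entries and $2r+1$ rows. So there is an integer polynomial $Q$ such that $t\in S$ if and only if
$$-Q(A,b,y)^2\ge0\quad\text{and}\quad b-At\ge0$$
for some integers $A,b,y$.

Expansion in base $-2$ writes every integer as $\nu-2\nu'$ with $\nu,\nu'\in C$. After this substitution, $t\in S$ if and only if some $\nu_1,\dots,\nu_q\in C$ satisfy a fixed finite list of inequalities $P(t,\nu)\ge0$. Each $P$ is an integer polynomial that is affine in $t$. Let $d$ bound their degrees in $\nu$.

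The program begins with $\textbf{guess}(1)$ and calls the first output $\sigma=4^{-k}$. Different guesses are independent, so we use assertions to tie their choices together.

*Reusing $k$.* Given $|x|\le1/4$, run $(y,z):=\textbf{guess}(1+x)$ and assert $\sigma/2\le y\le2\sigma$. Since $1+x\in[3/4,5/4]$, this holds exactly when the new guess uses the same $k$. In that case
$$y=\sigma(1+x),\qquad z=\sigma\nu(1+x),$$
where $\nu\in C$ is arbitrary subject to $\nu<1/\sigma$. Call this a *tied guess on $x$*.

Taking $y-\sigma$ computes the map $x\mapsto\sigma x$. Tied guesses on $0$ produce $\sigma\nu_1,\dots,\sigma\nu_q$, which fixes the unknowns.

*Reusing $\nu_i$.* Given $|x|\le1/4$, make a tied guess on $\sigma x$ and compute
$$w=z-\sigma\nu_i=\sigma(\nu-\nu_i)+\sigma^2\nu x.$$
Assert $-\sigma/2\le w\le\sigma/2$. Since $|\sigma^2\nu x|\le\sigma/4$, this holds exactly when $\nu=\nu_i$. We have thus computed the map $x\mapsto\sigma^2\nu_ix$. Both maps preserve the bound $|x|\le1/4$.

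Choose $p$ so that $2^{-p}|c|\le1/4$ for every coefficient $c$. Consider a monomial of degree $e$ in $\nu$. Start from $2^{-p}c$ or $2^{-p}ct_j$, as appropriate. Apply the second map once for each factor $\nu_i$, and the first map $2(d-e)$ times. Summing over the monomials gives $2^{-p}\sigma^{2d}P(t,\nu)$. Assert that this is nonnegative, for each $P$.

An accepting execution exhibits a solution $\nu$. Conversely, any solution gives an accepting execution once $4^k>\max_i\nu_i$. ∎

## 5 Termination of Nash Dynamics

### 5.1 The Terminating Profiles

**Theorem 1.** *For $S\subseteq[0,1]^r$, the following are equivalent.*

1. *$S$ is the union of a recursively enumerable family of rational polytopes.*
2. *There are an NCGG instance with rational ground levels and a rational affine map $t\mapsto x(t)$ from $[0,1]^r$ to its profiles such that $S=\{t: x(t)\text{ is terminating}\}$.*
3. *Statement 2 holds for an instance in which every agent has exactly two goods and the equilibrium is strongly unique, with each coordinate $t_j$ affecting the allocation of only one agent.*

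**Proof:** Applying Lemmas 6, 5, 4 and 1 in turn shows that 1 implies 3. Clearly 3 implies 2.

Assume 2. An agent is water-filling exactly when there is a nonempty set of her goods that receives her entire budget, has a common level, and is no higher than any of her other goods. For each choice of this set, these are rational linear equations and weak inequalities. So the graph of each best response map is a computable finite union of rational polytopes, and so is the set of equilibria.

Fix a finite sequence of agents. By intersecting and projecting these polytopes, we compute the set of $t$ for which the sequence takes $x(t)$ to an equilibrium. It is a finite union of rational polytopes. Enumerating all sequences gives 1. ∎

For example, there is a one-parameter family in which the equilibrium can be reached exactly when $t$ is rational. There is another in which it can be reached exactly when $t$ lies outside the middle-thirds Cantor set.

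### 5.2 Undecidability and Convergence Time

Fix a game, one of its agents, and rational allocations for all the other agents. These determine the following problem.

**BEST RESPONSE TERMINATION**

INSTANCE: A rational allocation for the chosen agent.

QUESTION: Is the resulting profile terminating?

**Theorem 2.** *There is a game with two goods per agent and a strongly unique equilibrium for which, with a suitable agent and suitable fixed allocations, this problem is undecidable. Moreover, no computable function of the instance bounds the length of a shortest terminating sequence on all yes-instances.*

**Proof:** Let $W$ be a recursively enumerable, undecidable set of positive integers. Apply Theorem 1 to $S=\{1/w:w\in W\}$. The profile $x(1/w)$ is terminating if and only if $w\in W$. A computable bound would let us decide this by trying every sequence of agents up to that length. ∎

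For a profile $x$, let $N_x(\epsilon)$ be the least number of best responses that leads from $x$ to a profile with $\|\omega-\omega^*\|_\infty\le\epsilon$. The following theorem is proved in the appendix.

**Theorem 3.** *Let $x$ be a rational profile of an NCGG instance with rational ground levels. If $x$ is terminating, then $N_x(\epsilon)$ is bounded. Otherwise $N_x(\epsilon)=\Theta(\log(1/\epsilon))$ as $\epsilon\to0$, with constants depending on the instance and on $x$. In the game of Theorem 2, it is undecidable which case holds.*

## Appendix A. Proof of Theorem 3

**Proof:** The terminating case is immediate. Suppose $x$ is not terminating, so that $n\ge2$.

Let $\Phi=\sum_i\omega_i^2$. Water-filling is the first-order condition for minimizing $\Phi$ over one agent's allocations. Since $\Phi$ is convex and differentiable on a product of simplices, the equilibria are exactly its minimizers. In particular, a profile with levels $\omega^*$ is an equilibrium.

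*Lower bound.* The equilibria form a finite union of rational polytopes, so $\omega^*$ is rational. A best response equalizes at most $n$ levels, so it multiplies a common denominator of the profile and ground levels by an integer at most $n$. After any $N$ responses we have $\omega\ne\omega^*$. Hence $\|\omega-\omega^*\|_\infty\ge c\,n^{-N}$, where $c>0$ depends only on the instance and on $x$. Thus $N_x(\epsilon)=\Omega(\log(1/\epsilon))$.

*Upper bound.* Let $y$ be any profile, with levels $\omega$, and put $\Delta=\Phi(y)-\min\Phi$. First-order optimality of $\omega^*$ gives $\|\omega-\omega^*\|_2^2\le\Delta$.

Choose an equilibrium $y^*$ nearest to $y$ in the $1$-norm, and let $D=y^*-y$. View $D$ as a flow on the bipartite graph, directed from agent to good where it is positive and the other way where it is negative. It is conserved at the agents. It has no directed cycle, since cancelling one would give a nearer equilibrium.

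So $D$ decomposes into paths between goods, each with fewer than $2n$ edges, of total value $\frac12\|\omega-\omega^*\|_1$. Therefore
$$\|D\|_2^2\le\|D\|_1\|D\|_\infty\le\frac n2\|\omega-\omega^*\|_1^2\le\frac{n^2}2\Delta .$$

Let $D^{(j)}$ be agent $j$'s part of $D$, and let $\lambda=1/n^2$. Each $y+\lambda D^{(j)}$ is a profile, and convexity gives
$$\sum_j\big(\Phi(y+\lambda D^{(j)})-\Phi(y)\big)=\lambda\,\nabla\Phi(y)\cdot D+\lambda^2\|D\|_2^2\le-\frac{\Delta}{2n^2}.$$
Hence some agent's best response multiplies $\Delta$ by at most $1-1/(2mn^2)$. Repeating this gives $N_x(\epsilon)=O(\log(1/\epsilon))$.

The last statement of the theorem now follows from Theorem 2. ∎
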